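\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A sharp converse to the self-normalized stable limit theorem
for i.i.d.\ triangular arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{125mm}
{\bf Abstract.}
Let $S_n$ and $V_n^2$ be the sum and the sum of squares of the $n$th row of
a rowwise i.i.d.\ array whose row lengths tend to infinity. Let $X$ be a
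non-deterministic strictly stable L\'evy process of index $\alpha\in(0,2)$.
We prove that $S_n/V_n$ converges in law to $X(1)/\sqrt{[X]_1}$ if and only if
$S_n/b_n$ converges in law to $X(1)$ for some constants $b_n>0$, and if and
only if the self-normalized partial sums process converges to
$X(t)/\sqrt{[X]_1}$. For these limit laws, the converse of Chistyakov and
G\"otze therefore has a version along every subsequence. In fact the tails
suffice. It is enough that, for large $|x|$, the distribution functions agree
in the limit up to $|x|^{-\theta x^2}$ with some $\theta>2-\alpha$ (and
exactly on the side where a monotone $X$ has no tail). This is false for every
$\theta<2-\alpha$.
\end{minipage}
\end{center}

\section{Introduction}

For each $n\ge1$ let $X_{n1},\dots,X_{nm_n}$ be independent and identically
distributed (i.i.d.) real random variables, where $m_n\to\infty$. Write
\[
S_n(t)=\sum_{i\le m_nt}X_{ni},\qquad S_n=S_n(1),\qquad
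V_n^2=\sum_{i\le m_n}X_{ni}^2,\qquad T_n=S_n/V_n,
\]
with $0/0=0$. Student's statistic of the $n$th row equals
$T_n\{(m_n-1)/(m_n-T_n^2)\}^{1/2}$, so it has the same limit laws as $T_n$.

The basic question about self-normalization is whether it only replaces
unknown norming constants, or whether it can produce a limit theorem where no
norming constants would. For a single i.i.d.\ sequence, that is, for
$X_{ni}=X_i$ and $m_n=n$, Logan, Mallows, Rice and Shepp (1973) (LMRS)
computed the limits of $T_n$ under stable attraction and conjectured the
converse. Gin\'e, G\"otze and Mason (1997) settled the standard normal case.
The general case is due to Chistyakov and G\"otze (2004). Combined with Lemma
3.1 of Cs\"org\H{o} and Hu (2012), their result takes the following form.

\medskip\noindent
{\bf Theorem A} {\it For a single non-degenerate i.i.d.\ sequence, $T_n$
converges in law to a limit not concentrated on $\{-1,1\}$ if and only if
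$S_n/b_n$ has a non-degenerate stable limit for some constants $b_n>0$.}
\medskip

Maller and Mason (2013) proved analogues for L\'evy processes as $t\to0$ and
$t\to\infty$. Cs\"org\H{o} and Hu (2012), extending the self-normalized
Donsker theorem of Cs\"org\H{o}, Szyszkowicz and Wang (2003), found the
functional limit in Theorem A. Their Theorem 2.2 also covers subsequences.
Here $[X]$ denotes quadratic variation.

\medskip\noindent
{\bf Theorem B} {\it Let $X_{ni}=X_i$, and let $X$ be a L\'evy process with
$[X]_1>0$ a.s. If $S_n/b_n\dto X(1)$ for some constants $b_n>0$, then
$S_n(t)/V_n\dto X(t)/\sqrt{[X]_1}$ in $D[0,1]$.}
\medskip

This raises a question which Theorem A does not answer. Suppose that $T_n$
converges to an LMRS law along a sparse sequence $m_n$, or for a population
that changes with $n$. Must the sums be attracted to the corresponding stable
law? Theorem A draws regular variation from a hypothesis about all sample
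sizes. In an array each population is seen at one sample size only. The
question thus contains a characterization problem: can a non-stable L\'evy
process $Y$ have the same law of $Y(1)/\sqrt{[Y]_1}$ as a stable one?

For the normal limit the answer is known. Mason (2005) studied the limits of
$T_n$ for infinitesimal arrays with convergent row sums and determined when
they are standard normal. Li, Liu, Shao, Shi and Xu (2026) proved that
$T_n\dto N(0,1)$ implies $S_n/b_n\dto N(0,1)$, for suitable $b_n$, for every
rowwise independent array. Subsequential limits of the related randomly
weighted means are studied by Kevei and Mason (2012) and Pavlenkov (2026). We
know of no converse along subsequences or for arrays for any LMRS law of index
$\alpha<2$.

We prove this converse for all of them (Theorem \ref{th1}). We also show that
the central part of the limit law is irrelevant. The far tails already force
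functional convergence, and we find the critical constant in the accuracy with
which they must be known (Theorem \ref{th2}).

\section{Main results}

Throughout, $X$ is a strictly stable L\'evy process of index $\alpha\in(0,2)$
with L\'evy measure $\nu\ne0$. For $\alpha=1$ this is a Cauchy process with an
arbitrary drift. Put
\[
G(x)=P\big(X(1)/\sqrt{[X]_1}\le x\big).
\]
These are the limit laws of Theorem A with $\alpha<2$. For $\theta>0$ and
$|x|\ge1$ let
\[
\eps_\theta(x)=|x|^{-\theta x^2},
\]
except that $\eps_\theta(x)=0$ for $x<0$ if $X$ is increasing, and
$\eps_\theta(x)=0$ for $x>0$ if $X$ is decreasing.

\begin{thm}\label{th1}
For a rowwise i.i.d.\ array with $m_n\to\infty$, the following are
equivalent.
\begin{enumerate}
\item[(a)] For some $\theta>2-\alpha$ and all continuity points $x$ of $G$
with $|x|$ sufficiently large,
\[
\limsup_{n\to\infty}|P(S_n/V_n\le x)-G(x)|\le\eps_\theta(x).
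\]
\item[(b)] $S_n/V_n\dto X(1)/\sqrt{[X]_1}$.
\item[(c)] $S_n/b_n\dto X(1)$ for some constants $b_n>0$.
\item[(d)] $S_n(t)/V_n\dto X(t)/\sqrt{[X]_1}$ in $D[0,1]$ with the Skorokhod
$J_1$ topology.
\end{enumerate}
\end{thm}

The new implication is (a)$\Rightarrow$(c), with its special case
(b)$\Rightarrow$(c). No symmetry, moment or stochastic compactness condition
is imposed on the array.

The next theorem solves the characterization problem and shows that the
constant $2-\alpha$ cannot be lowered.

\begin{thm}\label{th2}
For a L\'evy process $Y$ with $[Y]_1>0$ a.s., consider the condition
\begin{equation}\label{tail}
\big|P\big(Y(1)/\sqrt{[Y]_1}\le x\big)-G(x)\big|\le\eps_\theta(x)
\quad\text{for all sufficiently large }|x|.
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{tail} holds for some $\theta>2-\alpha$, then $Y$ has the
law of $bX$ for some $b>0$.
\item[(ii)] There is a non-stable $Y$ that satisfies \eqref{tail} for every
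$\theta\in(0,2-\alpha)$. Its increments form an array that satisfies the
inequality in (a) for these $\theta$, but not (c).
\end{enumerate}
\end{thm}

We do not decide the case $\theta=2-\alpha$. Nor do we claim that the law of
$Y(1)/\sqrt{[Y]_1}$ determines a general L\'evy process up to scale.

\begin{cor}\label{cor1}
Let $X_1,X_2,\dots$ be i.i.d.\ and let $m_n\to\infty$ be any sequence of
integers. Student's statistic of $X_1,\dots,X_{m_n}$ converges in law to $G$ if
and only if $(X_1+\dots+X_{m_n})/b_n\dto X(1)$ for some constants $b_n>0$.
\end{cor}

Since the population may depend on $n$ in Theorem \ref{th1}, we also obtain a
statement about one sample size which is uniform over all populations.

\begin{cor}\label{cor2}
For every $\eps>0$ there is $\delta>0$, depending only on $\eps$ and $X$, with
the following property. Suppose that the law of the self-normalized sum $S/V$
of a finite i.i.d.\ sample is within Prokhorov distance $\delta$ of $G$. Then,
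for some $b>0$, the law of $S/b$ is within distance $\eps$ of that of $X(1)$.
\end{cor}

The proof starts from an integral transform in the scale variable, of the kind
introduced by LMRS and used by Chistyakov and G\"otze (2004). Parabolic
cylinder functions enter as they do in LMRS. The joint exponent of
$(S_n,V_n^2)$ solves a backward heat equation. In Lemmas
\ref{L1}--\ref{L3}, the poles of the transform force this exponent to approach
the stable one at small jump sizes. The rest is a unique continuation argument
(Lemmas \ref{L4}--\ref{L6}). The Laplace transform of the difference $D$ of
the two exponents solves a parabolic equation. Its boundary values, taken on
branches of an inverse function, are quadratic in $D$ up to an entire term.
Any decay of $D$ therefore improves itself, until it is too fast for a
non-zero analytic function.

\section{Proofs}

The letters $C,\delta$ denote positive constants that may change from line to
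line. Changing all signs if necessary, we assume that $X$ has positive jumps.
Let
\[
\varphi(a,w)=e^{aw-w^2/2}-1,\qquad \cA=\partial_a^2-a\partial_a,\qquad
\cS=\{r\in\CC:|\im r|<\pi/4\}.
\]
For every real $x$, the function $\Phi(a,r)=\varphi(a,e^rx)$ solves
\begin{equation}\label{heat}
\partial_r\Phi+\cA\Phi=0 .
\end{equation}
By the L\'evy--It\^o decomposition and strict stability,
\begin{equation}\label{stable}
E\exp\{auX(1)-u^2[X]_1/2\}=\exp\{-c(a)u^\alpha\},\qquad a\in\CC,\ u>0,
\end{equation}
where $c(a)=-\gamma a-\int\{\varphi(a,x)-ax1_{|x|\le1}\}\nu(dx)$ for some real
$\gamma$. We scale $X$ so that $c(0)=1$. The function $c$ is entire and
strictly concave on the real line, and
\[
\cA c=-\alpha c,\qquad \re c(a)\ge c(\re a),\qquad
|c(a)|\le C(1+|a|)^2e^{|a|^2/2}.
\]
Moreover $-c(a)$ grows faster than any power as $a\to+\infty$. Hence the real
set $\{c>0\}$ is an interval $I=(a_-,a_+)\ni0$ with $a_+<\infty$, whose finite
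endpoints are simple zeros of $c$. If $a_-=-\infty$, then \eqref{stable} gives
$Ee^{-tX(1)}\le1$ for all $t>0$, so $X$ is increasing. Statements about
``$a_\pm$'' refer to finite endpoints only.

Let $\xi_t$ be the Ornstein--Uhlenbeck process with generator $\cA$, let
$\tau<\infty$ be its exit time from $I$, and let $P_t$ be the killed semigroup
on $\cH=L^2(I,e^{-a^2/2}da)$. Its generator is $\cA$, on the domain of all
$g\in\cH$ with $\cA g\in\cH$ and $g(a_\pm)=0$. This is a harmonic oscillator,
so it is self-adjoint with simple discrete spectrum. If a solution $\Phi$ of
\eqref{heat} grows polynomially in $a\in I$, locally uniformly in real $r$,
then optional stopping gives
\begin{equation}\label{stop}
\Phi(a,r)=P_t\Phi(\cdot,r+t)(a)+E_a[\Phi(\xi_\tau,r+\tau);\tau\le t].
\end{equation}
In particular $P_tc=e^{-\alpha t}c$. Being positive, $c$ is the ground state.
Expansion in eigenfunctions yields the following fact.
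\begin{enumerate}
\item[(S)] If $\Phi(\cdot,r)=P_t\Phi(\cdot,r+t)$ for all real $r$ and $t>0$,
then $\langle\Phi(\cdot,r),c\rangle$ is a multiple of $e^{\alpha r}$. If also
$\|\Phi(\cdot,r)\|\le e^{(\alpha+o(1))r}$ as $r\to\infty$, then $\Phi$ is a
multiple of $c(a)e^{\alpha r}$.
\end{enumerate}

We use two forms of the two-constants theorem [cf.\ Ransford (1995), Chapter
4]. Let $0<\eps<1$.
\begin{enumerate}
\item[(I1)] Given a segment $J\subset\CC$ and $A>0$, there are $C,A'$ such
that every entire $g$ satisfies
$\sup_{|a|\le A}|g|\le C\|g\|_{L^2(J)}^{1-\eps}\sup_{|a|\le A'}|g|^\eps$.
\item[(I2)] There is $\eta>0$ such that, if $g$ is holomorphic and bounded by
$M$ in the unit disc and bounded by $m\le M$ on $(-1,1)$, then
$|g(z)|\le m^{1-\eps}M^\eps$ for $|z|\le\eta$.
\end{enumerate}
In (I1), the harmonic measure of $J$ tends to one as $A'\to\infty$. Its density
belongs to $L^{4/3}(J)$, so Jensen's and H\"older's inequalities, applied to
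$|g|^{1/2}$, allow the $L^2$ norm in place of the supremum.

For a random variable $T$ put
\[
H_T(a)=Eg_a(T),\qquad g_a(x)=\int_0^\infty xe^{axw-w^2/2}\,dw .
\]
Write $H_0$ for the transform of $G$. Substituting $w=e^r\sqrt{[X]_1}$ gives
\begin{equation}\label{H0}
H_0(a)=\int_{-\infty}^\infty\partial_a\exp\{-c(a)e^{\alpha r}\}\,dr
=-\frac{c'(a)}{\alpha c(a)},\qquad \re a\in I .
\end{equation}
The convergence is absolute. Indeed, for $a\in I$ the Cauchy--Schwarz
inequality bounds the expected absolute value of the integrand by
$(k\,\partial_a^2k)^{1/2}$, where $k=\exp\{-c(a)e^{\alpha r}\}$, and this is
integrable in $r$. Taking small $a$ of both signs shows that
$\int e^{\delta x^2}dG(x)<\infty$.

{\it From now until the end of Lemma \ref{L6} we assume (a).} Then $(T_n)$ is
tight, and we pass to a subsequence along which $T_n\dto T$. Fix
\[
\max(1,2/\theta)<p<2/(2-\alpha).
\]
Let $\cE$ be the class of entire functions $F$ with
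$|F(a)|\le C\exp(Ce^{p|a|^2/2})$ for some $C$. It is closed under sums and
primitives. The distribution function of $T$ differs from $G$ by at most
$\eps_\theta(x)$ for large $|x|$, and
\[
|g_a(x)|+|g_a'(x)|\le C(1+|a|)^2(1+|x|)^2e^{|a|^2x^2/2}.
\]
Integrate by parts and split at $\log|x|=(|a|^2/2+1)/\theta$. We find that
$H=H_T$ converges absolutely for $\re a\in I$, and that
\begin{equation}\label{HH}
H-H_0\in\cE,\qquad Ee^{\delta T^2}<\infty .
\end{equation}

For $(a,r)\in\CC\times\cS$ define
\[
\Psi_n(a,r)=m_nE\varphi(a,e^rX_{n1}),\qquad \Lambda_n(r)=-\Psi_n(0,r).
\]
The function $\Psi_n$ is holomorphic, solves \eqref{heat}, and is convex in $a$
for real $a,r$. On the real line, $\Lambda_n$ increases from $0$ to
$m_nP(X_{n1}\ne0)$, and $\Lambda_n'\le2\Lambda_n$. We have
$m_nP(X_{n1}\ne0)\to\infty$. Otherwise, as $T_n^2$ is at most the number of
non-zero summands, $T^2$ would have all exponential moments and $H$ would have
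no pole at $a_+$. So, for $K>0$ and large $n$, we may define $r_n(K)$ by
$\Lambda_n(r_n(K))=K$.

\begin{lemma}\label{L1}
Let $L\ge1$. For $n\ge n(L)$, real $r\le r_n(L)$, $1\le K\le L$ and
$|s|\le\sigma<\pi/4$, we have
\begin{gather}
|\Psi_n(a,r)|\le C(1+|a|)^2e^{|a|^2/2}(1+\Lambda_n(r)),\label{b1}\\
|\Psi_n(a,r+is)|\le C_\sigma e^{C_\sigma|a|^2}(1+\Lambda_n(r)),\label{b2}\\
\int_{-\infty}^{r_n(K)}\sup_{|a|\le A}|\partial_a\Psi_n(a,r)|\,dr
\le Ce^{CA^2}K,\label{b3}
\end{gather}
with constants independent of $L$. For $\re a\in I$,
\begin{equation}\label{b4}
\lim_{L\to\infty}\limsup_{n\to\infty}
\Big|\int_{-\infty}^{r_n(L)}\partial_ae^{\Psi_n(a,r)}\,dr-H(a)\Big|=0 .
\end{equation}
If $a_-=-\infty$, then for all $a\le0$, $K\ge1$ and real $s$,
\begin{equation}\label{b5}
\limsup_{n\to\infty}\Psi_n(a,r_n(K)+s)\le Ca^2 .
\end{equation}
\end{lemma}

\begin{proof}[{\bf Proof.}]
Write $w=e^rX_{n1}$ and $M(r)=\partial_a\Psi_n(0,r)=m_nEwe^{-w^2/2}$. Since
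$1-e^{-w^2/2}$ is comparable with $\min(1,w^2)$, Taylor's formula shows that
$\Psi_n(a,r+is)-ae^{is}M(r)$ obeys the bounds \eqref{b1} and \eqref{b2}.

To bound $M$, first take $r=r_n(K)$. For large $n$, the event
$\{\max_i|e^rX_{ni}|\le1\}$ has probability at least $e^{-CK}$. Given this
event, the mean of $e^rS_n$ is at least $|M(r)|-CK$ in absolute value, while
its variance and the mean of $e^{2r}V_n^2$ are at most $CK$. By Chebyshev's
inequality,
\[
P\Big(|T_n|\ge\frac{|M(r)|-CK}{C\sqrt K}\Big)\ge\tfrac12e^{-CK}.
\]
With \eqref{HH}, this gives $|M(r_n(K))|\le CK$ for large $n$, where $C$ does
not depend on $K$. Next let
$\lambda(r)=m_nEw^2e^{-w^2/8}=4\Lambda_n'(r-\log2)$. Then
$|M'-M|\le C\lambda$, so
\[
|M(r)|+\int_r^{r'}|M|\le|M(r')|+C\Lambda_n(r'),\qquad r\le r'.
\]
Taking $r'=r_n(2^j)$ yields $|M|\le C(1+\Lambda_n)$ and
$\int_{-\infty}^{r_n(K)}|M|\le CK$. As
$|\partial_a^2\Psi_n|\le e^{|a|^2}\lambda$, we obtain \eqref{b1}--\eqref{b3}.

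Let $U_n=e^{r_n(L)}V_n$ and
$\zeta_n(a)=\int_0^{U_n}T_ne^{aT_nw-w^2/2}dw$. Then
\[
E\zeta_n(a)=\int_{-\infty}^{r_n(L)}\partial_a(1+\Psi_n/m_n)^{m_n}\,dr .
\]
By \eqref{b1} and \eqref{b3}, this differs by $o(1)$ from the integral in
\eqref{b4}, and it is bounded uniformly in $n$ on compact sets of $a$. Hence
$E\zeta_n'(\re a)$ is bounded. Splitting at $|T_nw|=y$ gives
$|\zeta_n(a)|\le ye^{|a|y}+\zeta_n'(\re a)/y$, so $(\zeta_n(a))_n$ is uniformly
integrable. Every weak limit point $(T,U)$ of $(T_n,U_n)$ in
$\mathbb R\times[0,\infty]$ satisfies $Ee^{-U^2/2}=e^{-L}$. Thus $U\to\infty$
in probability as $L\to\infty$, and the absolute convergence of $H$ gives
\eqref{b4}.

If $a_-=-\infty$, then $T$ is bounded below, by the definition of
$\eps_\theta$. Put $r=r_n(K)+s$. For $a\le0$, the variable
$\exp(ae^rS_n-e^{2r}V_n^2/2)$ is at most $e^{Ca^2}$ with probability tending
to one. Its second moment is bounded, by \eqref{b1} at
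$(\sqrt2a,r+\log\sqrt2)$. The logarithm of its mean is $\Psi_n(a,r)+o(1)$.
This proves \eqref{b5}.
\end{proof}

\begin{lemma}\label{L2}
For every compact $Z\subset\CC\times\cS$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{(a,s)\in Z}
\big|K^{-1}\Psi_n(a,r_n(K)+s)+c(a)e^{\alpha s}\big|=0 .
\]
\end{lemma}

\begin{proof}[{\bf Proof.}]
Otherwise there are $K_j\to\infty$ such that, for each $j$, the supremum
exceeds a fixed $\delta$ for infinitely many $n$. Choose $L_j\ge jK_j$, and then
one of these indices $n_j\ge n(L_j)$, so large that the following hold. For
each positive rational $q$, the difference in \eqref{b4} at $a=a_\pm\mp q/K_j$
is eventually at most $1$. If $a_-=-\infty$, then for all rational $a\le0$ and
$s$, eventually $\Psi_{n_j}(a,r_{n_j}(K_j)+s)\le Ca^2+1$. We drop the indices
$j$ and $n_j$. By \eqref{b2} and Montel's theorem we may assume that
$K^{-1}\Psi(a,r(K)+s)\to\Phi(a,s)$ locally uniformly. It suffices to show that
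$\Phi=-c(a)e^{\alpha s}$.

We first prove that $\Phi(a_+,\cdot)=0$. Put $\psi(r)=\Psi(a_+,r)$,
$k(r)=\partial_a\Psi(a_+,r)$ and
\[
\Gamma=\{r:1\le\Lambda(r)\le L,\ \psi(r)\ge-\Lambda(r)/2\}.
\]
By convexity and \eqref{b1}, $\Lambda/(2a_+)\le k\le C\Lambda$ on $\Gamma$. So
\eqref{b3} gives, for fixed $0<x<y$ and large $j$,
\begin{equation}\label{meas}
\operatorname{Leb}\{r\in\Gamma:xK\le\Lambda(r)\le yK\}\le Cy/x .
\end{equation}
If $r\notin\Gamma$ and $1\le\Lambda\le L$, convexity gives
$\Psi(a,r)\le-\Lambda/2$ for $0\le a\le a_+$. By \eqref{b1} and \eqref{b3}, the
complement of $\Gamma$ therefore contributes $O(1)$ to the integral in
\eqref{b4}, uniformly in these $a$. On $\Gamma$,
\[
\Psi(a_+-\eps,r)=\psi-\eps k(1+O(\eps)),\qquad
\partial_a\Psi(a_+-\eps,r)=k(1+O(\eps)).
\]
Let $\mu$ be the image of $K^{-1}ke^\psi1_\Gamma\,dr$ under $k/K$. Since
$H(a_+-\eps)=1/(\alpha\eps)+O(1)$, taking $\eps=q/K$ and using monotonicity in
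$q$ gives $\int e^{-qx}\mu(dx)\to1/(\alpha q)$. By the continuity theorem for
Laplace transforms,
\begin{equation}\label{vague}
\mu(dx)\to dx/\alpha\quad\text{vaguely on }[0,\infty).
\end{equation}

Consider the points of $\Gamma$ with $1\le k/K\le2$. There $\Lambda$ is
comparable with $K$. By \eqref{meas}, those with $\psi<-\Lambda/4$ carry mass
$o(1)$. Each of the others is the centre of an interval of fixed length
contained in $\Gamma$, because $\psi/K$ and $\Lambda/K$ have bounded derivatives
nearby. By \eqref{meas} again, they are covered by a bounded number of
intervals $[t_i-1,t_i+1]$ with $\Lambda(t_i)$ comparable with $K$. Along a
subsequence, the number of intervals is constant and
$K^{-1}\Psi(a,t_i+s)\to\Phi_i(a,s)$ for each $i$. We have $\Phi_i(a_+,s)\le0$
for real $s$, since otherwise $\mu$ would not stay locally bounded.

Suppose that none of the analytic functions $\Phi_i(a_+,\cdot)$ vanishes
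identically. Then they have finitely many zeros in $[-1,1]$, and away from
these zeros $e^\psi\le e^{-\delta K}$. The limit of $\mu$ on $(1,2)$ is then
carried by the values of $\partial_a\Phi_i(a_+,\cdot)$ at the zeros. This
contradicts \eqref{vague}.

So $\Phi_i(a_+,\cdot)=0$ for some $i$. Then every interval of fixed length
about $t_i$ eventually lies in $\Gamma$. By \eqref{meas}, the positive
non-decreasing function $-\Phi_i(0,s)$ must tend to $0$ as $s\to-\infty$ and to
$\infty$ as $s\to\infty$. Hence $r(K)-t_i$ is bounded and
$\Phi(a_+,\cdot)=0$. The same argument applies at a finite $a_-$.

Now $\Phi\le0$ on $I\times\mathbb R$, by convexity and, when $a_-=-\infty$, by
the choice of $n_j$. Convexity and \eqref{b1} give
\[
|\Phi(a,s)|\le C(1+|a|)|\Phi(0,s)|\ \text{ on }I,\qquad
|\Phi(a,s)|\ge(1-a/a_+)|\Phi(0,s)|\ \text{ on }[0,a_+].
\]
Thus $\|\Phi(\cdot,s)\|\le C|\langle\Phi(\cdot,s),c\rangle|$. The conclusion
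follows from \eqref{stop}, (S) and $\Phi(0,0)=-1$.
\end{proof}

\begin{lemma}\label{L3}
Along a further subsequence there are real $t_n$ such that
$\Psi_n(a,t_n+r)\to\Psi(a,r)$ locally uniformly on $\CC\times\cS$, and the
function
\[
D(a,v)=\Psi(a,r)+c(a)v,\qquad v=e^{\alpha r},\quad|\arg v|<\alpha\pi/4,
\]
has the following properties.
\begin{enumerate}
\item[(i)] $|D(a,v)|\le C(1+|a|)^2e^{|a|^2/2}(1+v)$ for $v>0$. In each closed
subsector, $|D(a,v)|\le Ce^{C|a|^2}(1+|v|)$, and $D(a,v)=o(|v|)$ as
$v\to\infty$, locally uniformly in $a$.
\item[(ii)] $\sup_{a\in I}|D(a,v)|\le Cv^{-1/8}$ for $v\ge1$.
\item[(iii)] For some $F\in\cE$ and all $a$ with $\re a\in I$,
\[
\int_1^\infty e^{-c(a)v}\big(e^{D(a,v)}-1\big)\frac{dv}v=F(a).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[{\bf Proof.}]
By Lemma \ref{L2} and Cauchy's estimate there is $K_0\ge1$ such that, for each
$K\ge K_0$ and large $n$, $(\log\Lambda_n)'\ge\alpha/2$ within distance one of
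$r_n(K)$. Take $t_n=r_n(K_0)$, let $\Psi$ be a subsequential limit, and put
$\Lambda=-\Psi(0,\cdot)$. For $r\ge0$ we then have
$t_n+r-r_n(\Lambda(r))\to0$. It follows that $\Lambda(r)\to\infty$ and
\begin{equation}\label{rv}
\Psi(a,r+s)/\Lambda(r)\to-c(a)e^{\alpha s}\qquad(r\to\infty),
\end{equation}
locally uniformly on $\CC\times\cS$. In particular
$\Lambda(r)=e^{(\alpha+o(1))r}$. By \eqref{b1} and \eqref{b3} we may assume that
$\int_{-\infty}^{t_n}\partial_ae^{\Psi_n}dr$ converges to a member of $\cE$. So
\eqref{b4} and \eqref{HH} give
\begin{equation}\label{main}
\int_0^\infty\partial_ae^{\Psi(a,r)}dr=H_0(a)+F_1(a),\qquad
\re a\in I,\quad F_1\in\cE .
\end{equation}
The integral converges absolutely by \eqref{rv}. These facts are unaffected if
a constant is added to $t_n$.

Define $\psi,k$ at $a_+$ as in the previous proof. By \eqref{rv}, for
$r\ge r_0$ the function $k$ is increasing and comparable with $\Lambda$. Also
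$\omega=\log(k'/(\alpha k))$ tends to zero with all its derivatives. We claim
that
\begin{equation}\label{claim}
\psi(r)=\omega(r)+O(k(r)^{-1/8}).
\end{equation}

For small real $\eps>0$, convexity gives $\Psi(a_+-\eps,r)\ge\psi-\eps k$.
Since also $\partial_a\Psi(a_+-\eps,r)\ge k/2$, \eqref{main} yields
$\int_{r_0}^\infty ke^{\psi-\eps k}dr\le C/\eps$. Now let $K$ be large and
$\eps=(1-it)/K$ with $|t|\le K^{1/4}$. By Taylor's formula,
\[
\big|\partial_ae^{\Psi}(a_+-\eps,r)-ke^{\psi-\eps k}\big|
\le Cke^{\psi-k/K}(|\eps|+|\eps|^2k)e^{C|\eps|^2k}
\le CK^{-1/2}ke^{\psi-k/(2K)}.
\]
Let $\mu_K$ be the image of $(\alpha/K)ke^{\psi-k/K}1_{r\ge r_0}dr$ under
$k/K$. Then \eqref{main} gives
\[
\int e^{itx}\mu_K(dx)=\frac1{1-it}+O(K^{-1/2}),\qquad|t|\le K^{1/4}.
\]
The indicator of an interval has a majorant and a minorant with Fourier
transforms supported in $[-\Delta,\Delta]$ and $L^1$ errors $O(1/\Delta)$
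[Selberg; cf.\ Vaaler (1985)]. Hence
$\mu_K(J)=\int_Je^{-x}dx+O(K^{-1/4})$, uniformly over intervals
$J\subset[1,2]$. Take $K=k(r)$, $h=K^{-1/8}$ and $J=[1,k(r+h)/K]$. We obtain
\[
h^{-1}\int_r^{r+h}e^{\psi}=e^{\omega(r)}+O(h).
\]
So $\psi-\omega=O(h)$ at some point of $[r,r+h]$. For the same reason this
holds at some point of each interval $[r+2jh,r+(2j+1)h]$, $0\le j\le8$. The
ninth derivative of $\psi-\omega$ is $O(K)$ near $r$. Lagrange interpolation at
these nine points gives $(\psi-\omega)(r)=O(h+Kh^9)=O(h)$, which is
\eqref{claim}. The same holds at a finite $a_-$, with
$k=-\partial_a\Psi(a_-,\cdot)$.

Thus $\Psi(a_\pm,r)\to0$, and $D^*(a,r)=E_a\Psi(\xi_\tau,r+\tau)$ is bounded on
$I\times[r_1,\infty)$ for every $r_1$. By \eqref{b1}, \eqref{b5} and convexity,
$|\Psi|\le C(1+a^2)(1+\Lambda)$ on $I$. Now \eqref{stop} and the Markov property
show that (S) applies to $\Psi-D^*$. So $\Psi-D^*=-\lambda c(a)e^{\alpha r}$,
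and $\lambda>0$ because $\Lambda\to\infty$. We shift $t_n$ to make $\lambda=1$.
Then $D=D^*$ for $a\in I$, and (i) follows from \eqref{b1}, \eqref{b2} and
\eqref{rv}.

As $D$ is bounded for $a\in I$ and $v\ge1$, (i), (I1) and (I2) give
$D=O(|v|^{1/2})$ for complex $a$ near $a_\pm$ and $r$ in a thin strip about the
positive axis. By Cauchy's estimate, $k$ and $k'/\alpha$ both equal
$|c'(a_\pm)|v+O(v^{1/2})$. So $\omega=O(v^{-1/2})$, and \eqref{claim} gives
$\Psi(a_\pm,r)=O(v^{-1/8})$. The formula for $D^*$ proves (ii). Finally,
subtracting \eqref{H0} from \eqref{main} and integrating in $a$ proves (iii),
since the part $r<0$ of the integral in \eqref{H0} belongs to $\cE$.
\end{proof}

It remains to show that $D=0$. Put
\[
d(V)=\sup\{|D(a,v)|:|a|\le1,\ v\ge V\},\qquad Q=e^D-1-D .
\]
By Lemma \ref{L3}(i),(ii), (I1) and (I2), there is $\eta\in(0,\alpha\pi/8)$ such
that, for $|\arg v|\le2\eta$, $|v|\ge1$ and every $A$,
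\begin{equation}\label{poly}
\sup_{|a|\le A}|D(a,v)|\le C_A|v|^{-1/10},\qquad
|D(a,v)|\le Ce^{a^2/10}|v|^{-1/10}\quad(a\in I).
\end{equation}
Apply (I1) and (I2) again, now using that $D$ is bounded. After decreasing
$\eta$ we get $|D(a,v)|\le C_Ad(0.9|v|)^{14/15}$ for $|a|\le A$ and $|v|\ge2$.
Hence in this range
\begin{equation}\label{quad}
|Q(a,v)|\le C_A|D(a,v)|^2\le C_A|v|^{-1/80}d(0.9|v|)^{7/4}.
\end{equation}

Define
\[
W(a,\kappa)=\int_1^\infty e^{-\kappa v}D(a,v)\frac{dv}v,\qquad
R(a,\kappa)=\int_1^\infty e^{-\kappa v}Q(a,v)\frac{dv}v .
\]
Since $D=o(|v|)$, rotation of the path extends both functions holomorphically
to $\CC\times\Sigma$, where
$\Sigma=\{\kappa\ne0:|\arg\kappa|<\pi/2+\alpha\pi/4\}$. Equation \eqref{heat},
integration by parts and Lemma \ref{L3}(iii) give
\begin{gather}
\alpha\kappa\,\partial_\kappa W=\cA W-\alpha e^{-\kappa}D(a,1),\label{Weq}\\
W(a,c(a))+R(a,c(a))=F(a),\qquad \re a\in I.\label{id}
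\end{gather}
Let $\mathcal R$ consist of the two rays $\arg\kappa=\pm(\pi/2+\eta)$, oriented
upwards. For $\kappa\in\mathcal R$ we integrate along $v=1+te^{\mp2i\eta}$. By
\eqref{poly}, $W(a,\cdot)$ is bounded near the vertex. Lemma \ref{L3}(i) and
Laplace inversion give
\begin{gather}
|W(a,\kappa)|\le Ce^{C|a|^2}e^{|\re\kappa|}/|\kappa|,\qquad
\kappa\in\mathcal R,\label{ray}\\
D(a,v)=\frac v{2\pi i}\int_{\mathcal R}e^{\kappa v}W(a,\kappa)\,d\kappa,
\qquad v>1.\label{inv}
\end{gather}

We shall read \eqref{id} as a boundary condition for \eqref{Weq}. Let $y$ range
over an interval with one or two finite endpoints $y_j$, and let $z^*(y)$ be a
complex affine function. Let $z_j(\kappa)$ be holomorphic solutions of
$c(z)=\kappa$. Fix smooth functions $\chi_j$ with $\chi_j(y_j)=1$ that vanish
outside small neighbourhoods of $y_j$. Put
\[
z(y,\kappa)=z^*(y)+\sum_j\chi_j(y)\big(z_j(\kappa)-z^*(y_j)\big),\qquad
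w(y,\kappa)=W(z(y,\kappa),\kappa).
\]
Away from the endpoints, $z=z^*$ does not depend on $\kappa$. Provided that
$z_y\ne0$ and that \eqref{id} continues to the points $z_j(\kappa)$, we have
\begin{equation}\label{bvp}
\alpha\kappa w_\kappa=\cA(\kappa)w+f,\qquad
w(y_j,\kappa)=g_j(\kappa),
\end{equation}
where $f=-\alpha e^{-\kappa}D(z,1)$,
$g_j(\kappa)=F(z_j(\kappa))-R(z_j(\kappa),\kappa)$ and
\[
\cA(\kappa)=\frac1{z_y^2}\partial_y^2+
\Big(\frac{\alpha\kappa z_\kappa-z}{z_y}-\frac{z_{yy}}{z_y^3}\Big)\partial_y .
\]
The function $w^0=w-\sum_j g_j\chi_j$ has zero boundary values. It solves the
same equation with source
$f^0=f+\sum_j(g_j\cA(\kappa)\chi_j-\alpha\kappa g_j'\chi_j)$. Each of the next
three lemmas uses a different choice of branches $z_j$.

\begin{lemma}\label{L4}
For some $\beta>0$, $d(v)=O(e^{-\beta v})$.
\end{lemma}

\begin{proof}[{\bf Proof.}]
Take $y\in I$, $z^*(y)=y$, and the branches with $z_\pm(0)=a_\pm$. For small
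$|\kappa|$, $\cA(\kappa)=\cA+\sum_{j\ge1}\kappa^j\cA_j$. The $\cA_j$ are second
order operators whose coefficients have a fixed compact support and $C^1$ norms
at most $C^j$. Thus, on the domain of $\cA$ in $\cH$, we have
$\|\cA_jh\|\le C^j\|\cA h\|$. Also $\|h'\|^2\ge\alpha\|h\|^2$ there. So for
$|\kappa|\le\kappa_0$, with $\kappa_0$ small,
\[
\re\langle\cA(\kappa)h,h\rangle\le-(1-C|\kappa|)\|h'\|^2+C|\kappa|\|h\|^2
\le-\tfrac\alpha2\|h\|^2 .
\]
Along a ray from $0$ this gives
$d\|w^0\|/d\log|\kappa|\le-\frac12\|w^0\|+\|f^0\|/\alpha$. Consequently any
solution of a problem of the form \eqref{bvp} that is bounded in $\cH$ on the
segment $(0,\kappa]$ satisfies
\begin{equation}\label{energy}
\|w(\kappa)\|\le C\sup_{\kappa'\in(0,\kappa]}
\Big(\|f(\kappa')\|+\sum_\pm\big(|g_\pm(\kappa')|
+|\kappa'g_\pm'(\kappa')|\big)\Big).
\end{equation}
Our $w$ is such a solution on $\mathcal R$. Indeed, \eqref{id} holds at
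$z_\pm(\kappa)$ for small $\kappa>0$, hence for small $\kappa\in\Sigma$. By
\eqref{poly}, $w$ is bounded in $\cH$. By \eqref{poly} and \eqref{Weq}, $w^0$
is differentiable in $\cH$ and lies in the domain of $\cA$.

Fix $V\ge3$. Split $g_\pm=g_\pm^<+g_\pm^>$, where
\[
g_\pm^<(\kappa)=F(z_\pm(\kappa))-\int_1^Ve^{-\kappa v}Q(z_\pm(\kappa),v)
\frac{dv}v
\]
is holomorphic in a disc about $0$ that does not depend on $V$. Problem
\eqref{bvp} with data $f,g_\pm^<$ has a holomorphic solution $w^<$ in a smaller
such disc. To see this, define the Taylor coefficients $w_l$ of its part with
zero boundary values by
\[
(\alpha l-\cA)w_l=f_l^0+\sum_{j=1}^l\cA_jw_{l-j},\qquad l\ge0.
\]
As $\|\cA(\alpha l-\cA)^{-1}\|\le1$, we get
$\|\cA w_l\|\le\|f^0_l\|+\sum_{j\ge1}C^j\|\cA w_{l-j}\|$. So the series converges
for $|\kappa|<1/(2C)$ inside the disc of holomorphy of the data. Decrease
$\kappa_0$ accordingly. By \eqref{energy},
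\[
\|w^<(\kappa)\|\le CVe^{V|\re\kappa|},\qquad|\kappa|\le\kappa_0,\
\re\kappa\le0 .
\]
For $\kappa\in\mathcal R$, compute $g_\pm^>$ along the half-line from $V$ in the
direction $e^{-2i\eta}$ or $e^{2i\eta}$, according to the ray. On it,
$|e^{-\kappa v}|=\exp(V|\re\kappa|-|\kappa||v-V|\sin\eta)$. With
$q=d(0.9V)^{7/4}$, \eqref{quad} bounds both $g_\pm^>$ and $\kappa(g_\pm^>)'$ by
$Cqe^{V|\re\kappa|}$. Hence \eqref{energy} gives
\[
\|w(\kappa)-w^<(\kappa)\|\le Cqe^{V|\re\kappa|},\qquad
\kappa\in\mathcal R,\ |\kappa|\le\kappa_0 .
\]

Let $J\subset I$ be a compact interval on which $\chi_\pm=0$, and use
\eqref{inv} for $a\in J$. For $|\kappa|>\kappa_0$ apply \eqref{ray}. On the rest
of $\mathcal R$ write $W=w^<+(w-w^<)$, and move the integral of $w^<$ to the
chord $\re\kappa=-\kappa_0\sin\eta$. For $v\ge1.1V$ we obtain
\[
\|D(\cdot,v)\|_{L^2(J)}\le Cv^2e^{-\delta(v-V)}+Cq\,\frac v{v-V}.
\]
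Apply (I1) with $\eps=1/7$, and \eqref{poly}. With $\lambda=11/9$, we get for
all large $V$
\[
d(\lambda V)\le C_1\big(e^{-\delta_1V}+d(V)^{3/2}\big).
\]
Choose $N>0$ with $2C_1\le e^{(3/2-\lambda)N}$. Then choose a large $V_0$ with
$d(V_0)\le e^{-N}$ and $N/V_0\le2\delta_1/3$. By induction,
$d(\lambda^jV_0)\le e^{-\lambda^jN}$ for all $j$. As $d$ is monotone, the lemma
follows.
\end{proof}

We now need the behaviour of $c$ in the complex plane. Since
$\cA c=-\alpha c$, the function $e^{-a^2/4}c(a)$ solves Weber's equation. It is
a linear combination of the parabolic cylinder functions $\mathsf D_\alpha(a)$
and $\mathsf D_{-\alpha-1}(-ia)$. We have
$\mathsf D_s(z)\sim z^se^{-z^2/4}$ in closed subsectors of $|\arg z|<3\pi/4$
[Whittaker and Watson (1927), Section 16.5]. So $c=c_1-c_2$ with entire
$c_1,c_2$ such that, as $a\to\infty$ in $-\pi/8\le\arg a\le5\pi/8$,
\begin{equation}\label{weber}
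c_1(a)\sim B_1(a/i)^\alpha,\qquad c_2(a)\sim B_2a^{-\alpha-1}e^{a^2/2}.
\end{equation}
Here $B_2\ne0$, by the growth of $c$ on the positive axis. Taking $a=i/u$ and
$u\to0$ in \eqref{stable} gives $e^{-B_1}=Ee^{iX(1)}$. So $\re B_1>0$.

\begin{lemma}\label{L5}
For every $\rho>0$, $d(v)=O(e^{-\rho v})$.
\end{lemma}

\begin{proof}[{\bf Proof.}]
Suppose that the supremum $\rho_0>0$ of the admissible $\rho$ is finite. By
(I1), $D(a,v)=O(e^{-\rho v})$ for all $\rho<\rho_0$, locally uniformly in $a$.
So $W$ and $R$ are holomorphic for
$\kappa\in\Omega=\Sigma\cup\{\re\kappa>-\rho_0\}$, and $R$ is also holomorphic
for $\re\kappa>-2\rho_0$. The identity \eqref{id} holds on the component
$\mathcal O$ of $c^{-1}(\Omega)$ that contains the imaginary axis.

By \eqref{weber}, $c=c_1(1-e^\zeta)$ with $\zeta(a)=a^2/2+O(\log|a|)$. By
Rouch\'e's theorem, $\zeta$ has a holomorphic inverse
$a(\zeta)=\sqrt{2\zeta}+o(1)$ for large $\zeta$ with
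$\pi/4\le\arg\zeta\le9\pi/8$. The points
$a_m=a(2\pi im)\sim\sqrt{4\pi m}\,e^{i\pi/4}$ are zeros of $c$.

For large $m$ these zeros lie in $\mathcal O$. Indeed, on the curve
$a(2\pi im-t)$, $t>0$, we have $1-e^\zeta>0$. So, uniformly in $t$,
\[
|\arg c|\le|\arg B_1|+\alpha\pi/4+o(1)<\pi/2+\alpha\pi/4 .
\]
As $t\to\infty$, the argument of the curve tends to $\pi/2$. By \eqref{weber} it
can then be joined to the imaginary axis within $\{\re c>0\}$. Finally
$c(a_m)=0\in\Omega$.

Let $Z=\{\re\kappa=-\rho_0\}\setminus\Sigma$. This is a compact segment; choose
an open disc $U$ about $0$ that contains it. We have $|c_1(a_m)|\to\infty$, and
$c(a(2\pi im+t))/c_1(a_m)\to1-e^t$ locally uniformly in $t\in\CC$. So for large
$m$ the branch of $c^{-1}$ through $a_m$ is holomorphic on $U$ and equals
$a_m+o(1)$ there. It takes $U\cap\{\re\kappa>-\rho_0\}$ into $\mathcal O$.

Use the branches through $a_m$ and $a_{4m}$, with $y\in[0,1]$ and
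$z^*(y)=a_m+y(a_{4m}-a_m)$. Then \eqref{bvp} holds in
$U\cap\{\re\kappa>-\rho_0\}$, while its coefficients and data are holomorphic in
$U\cap\{\re\kappa>-2\rho_0\}$. Also $\arg z_y^2\to\pi/2$ uniformly as
$m\to\infty$. Put $\mathbf e=\exp\{i(3\pi/2-\alpha\pi/8)\}$, so that
$\re\mathbf e<0$. On $Z$ we have
$\pi/2+\alpha\pi/4\le\arg\kappa\le3\pi/2-\alpha\pi/4$. Hence, for a fixed large
$m$,
\[
\re\frac{\mathbf e}{\kappa z_y^2}>0,\qquad\kappa\in Z,\ 0\le y\le1 .
\]
Thus \eqref{bvp} is forward parabolic near $Z$ in all directions close to
$\mathbf e$.

We continue $w$ across $Z$ by the usual argument for analyticity in time
[cf.\ Kato and Tanabe (1967)]. Given $\kappa^*\in Z$, let
$\kappa_1=\kappa^*-t\mathbf e$ with $t>0$ small. For $\kappa$ in a small disc
about $\kappa^*$, solve \eqref{bvp} along $\kappa_1+s(\kappa-\kappa_1)$,
$0\le s\le1$, with initial value $w(\kappa_1)$. By Lions' theorem [Lions and
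Magenes (1972), Chapter 3], the map from $w^0$ to its source and initial value
is an isomorphism
\[
L^2(0,1;H_0^1)\cap H^1(0,1;H^{-1})\longrightarrow L^2(0,1;H^{-1})\times L^2 .
\]
This map and the data depend holomorphically on $\kappa$, and hence so does the
value of the solution at $s=1$. By uniqueness, this value is $w(\kappa)$ when
$\re\kappa>-\rho_0$.

Let $J$ be a middle part of the segment $[a_m,a_{4m}]$, on which $z=z^*$. As an
$L^2(J)$-valued function, $W$ now extends across every point of the line
$\re\kappa=-\rho_0$. In \eqref{inv} we may therefore replace the tip of
$\mathcal R$ by a chord $\re\kappa=-\rho$ with some $\rho>\rho_0$. This gives
$\|D(\cdot,v)\|_{L^2(J)}=O(ve^{-\rho v})$. By (I1) with small $\eps$, this
contradicts the definition of $\rho_0$.
\end{proof}

\begin{lemma}\label{L6}
$D=0$.
\end{lemma}

\begin{proof}[{\bf Proof.}]
By Lemma \ref{L5} and (I1), $W$ and $R$ are entire, and \eqref{id} holds for all
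$a$. The function
\[
N(\rho)=\log^+\sup_{v\ge1}e^{\rho v}d(v)
\]
is finite and non-decreasing. Fix $p<p'<2/(2-\alpha)$. We shall prove that, for
large $\rho$,
\begin{equation}\label{rec}
N(5\rho/6-1)\le\tfrac54N(2\rho/3)+C\rho^{p'}.
\end{equation}

{\it The branches.} Choose $0<\sigma<1/4$ with $p\sqrt{1+4\sigma^2}<p'$. Put
\[
L=\sqrt{2\log\rho},\qquad s_0=\sqrt{1-i\sigma},\qquad s_1=\sqrt{1+2i\sigma}.
\]
The number $s_1-s_0$ has positive real and imaginary parts. The segment
$[s_0,s_1]$ meets the real axis at an interior point $x_0$. By \eqref{weber},
$\log(-c(a))=a^2/2+O(\log|a|)$ for large $a$ with $|\arg a|\le\pi/8$. Choose
integers $l_0,l_1$ with $2\pi l_0=-\sigma\log\rho+O(1)$ and
$2\pi l_1=2\sigma\log\rho+O(1)$. Solving
$\log(-c(z))=\log(-\kappa)+2\pi il_j$ by Rouch\'e's theorem gives holomorphic
branches with
\[
z_j(\kappa)=L(s_j+o(1)),\qquad \kappa z_j'(\kappa)=O(1),
\]
uniformly on the set
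$U_\rho=\{\rho\le|\kappa|\le\rho/\sin\eta,\ -\rho\le\re\kappa\le0\}$.

{\it The boundary data.} Let $a$ be within distance one of $z_j(\kappa)$. Then
$e^{p|a|^2/2}\le\rho^{p'-\delta}$, so $|F(a)|\le\exp(\rho^{p'})$. The three
circles theorem with radii $1$, $2L$ and $(2L)^8$ gives
\begin{equation}\label{three}
|D(a,v)|\le e^{CL^{16}}v^{1/8}d(v)^{7/8},\qquad v\ge1 .
\end{equation}
By Lemma \ref{L5}, this is at most one for $v\ge L^{17}$. For smaller $v$,
Lemma \ref{L3}(i) gives $|D(a,v)|\le\rho^{p'}$. Since $|Q|\le|D|^2e^{|D|}$,
\eqref{three} and Lemma \ref{L5} yield
$|Q(a,v)|\le\exp(C\rho^{p'})e^{-v}d(v)^{3/2}$. With Cauchy's estimate in $a$, it
follows that on $U_\rho$
\[
|g_j(\kappa)|+|\kappa g_j'(\kappa)|\le
M_\rho:=\exp\big\{C\rho^{p'}+\tfrac32N(2\rho/3)\big\}.
\]
Below, factors of size $e^{C\rho}$ are absorbed into $M_\rho$ by increasing $C$.

{\it Evolution along circles.} Take $y\in[0,1]$ and
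$z^*(y)=L(s_0+h+y(s_1-s_0))$, where $h\in\CC$ and $|h|\le h_0$. Let the $\chi_j$
vanish near the value of $y$ that corresponds to $x_0$. For a small fixed $h_0$
and large $\rho$, we have $\im z_y^2\ge\delta L^2$ and $|z_y|\le CL$. Hence
$\re(i/z_y^2)\ge\delta L^{-2}$. The first order coefficient of $\cA(\kappa)$ and
$\partial_yz_y^{-2}$ are $O(1)$. On an arc $\kappa=|\kappa|e^{i\phi}$ we have
$\partial_\phi=i\kappa\partial_\kappa$. Integration by parts in $L^2(0,1)$
therefore gives
\[
\frac d{d\phi}\|w^0\|^2\le-\delta L^{-2}\|w_y^0\|^2+C\|w^0_y\|\|w^0\|
+C\|f^0\|\|w^0\|\le CL^2\|w^0\|^2+\|f^0\|^2 .
\]
Consider the chord $\re\kappa=-\rho$ between the two rays of $\mathcal R$. Each
point of its upper half is reached from the upper ray along such an arc in
$U_\rho$, with $\phi$ increasing. The initial value of $w$ and the source $f$
are at most $\rho^Ce^\rho$, by \eqref{ray} and Lemma \ref{L3}(i). Since
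$e^{CL^2}=\rho^{2C}$, Gronwall's inequality gives $\|w(\kappa)\|\le M_\rho$ on
the upper half of the chord.

Integrate the square of this bound over $|h|\le h_0$ and use the mean value
property in $a$. We obtain
\[
|W(a,\kappa)|\le M_\rho\qquad\text{for }|a-Lx_0|\le h_0L/4 .
\]
As $W(\bar a,\bar\kappa)=\overline{W(a,\kappa)}$, the same holds on the lower
half of the chord. Replace the tip of $\mathcal R$ in \eqref{inv} by the chord,
and use \eqref{ray} on the rest. For these $a$ and $v\ge2$, this gives
$|D(a,v)|\le M_\rho ve^{-\rho v}$. Apply the three circles theorem with centre
$Lx_0$ and radii $h_0L/4$, $3L$ and a large fixed multiple of $L$. On the outer
circle $|D|\le\rho^Cv$. We get
\[
d(v)\le\rho^Cv\,(M_\rho e^{-\rho v})^{5/6},\qquad v\ge2,
\]
which proves \eqref{rec}.

{\it Conclusion.} Iterate \eqref{rec} along $\rho_{j+1}=\frac54\rho_j-1$.
Because $p'>1$, we find $N(\rho)=O(\rho^{p'})$. Optimizing over $\rho$ gives
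\[
d(v)\le\exp(-\delta v^{p'/(p'-1)})\quad\text{for large }v,
\qquad\text{and}\qquad\frac{p'}{p'-1}>\frac2\alpha .
\]
Choose $\phi<\alpha\pi/4$ with $\pi/(2\phi)<p'/(p'-1)$. For $|a|\le1$, the
function $D(a,v)/(1+v)$ is bounded and holomorphic in the right half-plane of
the variable $v^{\pi/(2\phi)}$. On the positive axis it decays faster than any
exponential of that variable. By the Phragm\'en--Lindel\"of principle it
vanishes.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th1}.}]
Assume (a). By Lemmas \ref{L3} and \ref{L6}, every subsequence has a further
subsequence along which $\Psi_n(a,t_n+r)\to-c(a)e^{\alpha r}$. As $c(0)=1$, we
have $t_n-r_n(1)\to0$. So the convergence holds along the whole sequence with
$t_n=r_n(1)$. Put $b_n=e^{-r_n(1)}$, and take $a=it/u$ and $r=\log u$. For real
$t$ and $u>0$ we get
\[
E\exp\{itS_n/b_n-u^2V_n^2/(2b_n^2)\}\to E\exp\{itX(1)-u^2[X]_1/2\}.
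\]
The case $t=0$ shows that $V_n/b_n$ is tight. Letting $u\to0$ gives (c).

The implication (c)$\Rightarrow$(d) is Theorem B for arrays; we recall a short
proof. By the classical criteria for convergence to an infinitely divisible
law, (c) implies
\[
m_nEg(X_{n1}/b_n)\to\gamma g'(0)+\int\{g(x)-g'(0)x1_{|x|\le1}\}\nu(dx)
\]
for every bounded smooth $g$ with $g(0)=0$. The choice $g(x)=e^{isx+itx^2}-1$
gives $(S_n/b_n,V_n^2/b_n^2)\dto(X(1),[X]_1)$. Skorokhod's theorem [Kallenberg
(2002), Theorem 16.14] says that random walks in $\mathbb R^d$ which converge
in law at time one converge in $J_1$ to the associated L\'evy process. Apply it
to the steps $(X_{ni}/b_n,X_{ni}^2/b_n^2)$. Since $[X]_1>0$ a.s., (d) follows.

The implications (d)$\Rightarrow$(b)$\Rightarrow$(a) are immediate.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th2}.}]
(i) Let $m_n=n$ and $X_{ni}=Y(i/n)-Y((i-1)/n)$. Then $S_n=Y(1)$, and
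$V_n^2\to[Y]_1$ in probability. So \eqref{tail} implies the inequality in (a).
By Theorem \ref{th1}, $Y(1)/b_n\dto X(1)$. Convergence of types shows that
$Y(1)$ has the law of $bX(1)$ for some $b>0$.

(ii) Obtain $Y$ from $X$ by reducing every jump larger than $1$ to size $1$. Its
L\'evy measure has an atom, so $Y$ is not stable, and the array of its
increments does not satisfy (c). If $X$ is increasing, then so is $Y$, and both
distribution functions in \eqref{tail} vanish for $x<0$.

Either $X=Y$ on $[0,1]$, or both quadratic variations at time one are at least
$1$. Fix $\theta<\theta'<2-\alpha$, let $Z$ be $X$ or $Y$, and put
$T_Z=Z(1)/\sqrt{[Z]_1}$. It suffices to show that
\begin{equation}\label{sharp}
P(|T_Z|\ge x,\ [Z]_1\ge1)\le x^{-\theta'x^2}e^{o(x^2)},\qquad x\to\infty .
\end{equation}
For real $a$ let $\Psi_Z(a,u)=\log E\exp\{auZ(1)-u^2[Z]_1/2\}$. We have
$\Psi_Y-\Psi_X=\int_1^\infty\{\varphi(a,u)-\varphi(a,uy)\}\nu(dy)$. Using
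$\min(1,uy)\le(uy)^{\alpha/2}$, we get
\[
|\partial_a^j\Psi_Z(a,u)|\le C(1+|a|)^2e^{a^2/2}(u^{\alpha/2}+u^\alpha),
\qquad j=0,1,2.
\]
Take $a=\sqrt{2\theta'\log x}$ and $u_0=ax+1$. Since $\theta'+\alpha<2$,
\[
E\int_0^{u_0\sqrt{[Z]_1}}T_Z^2\,w\,e^{aT_Zw-w^2/2}\,dw
=\int_0^{u_0}\partial_a^2e^{\Psi_Z(a,u)}\frac{du}u\le e^{o(x^2)}.
\]
On the event $\{T_Z\ge x,\ [Z]_1\ge1\}$, the range $ax\le w\le ax+1$ alone
contributes at least $e^{(a^2x^2-1)/2}=e^{-1/2}x^{\theta'x^2}$. Replacing $a$ by
$-a$ handles the event $\{T_Z\le-x,\ [Z]_1\ge1\}$. This proves \eqref{sharp}.
\end{proof}

\begin{proof}[{\bf Proof of Corollaries \ref{cor1} and \ref{cor2}.}]
Corollary \ref{cor1} is the case $X_{ni}=X_i$ of Theorem \ref{th1}. If Corollary
\ref{cor2} failed for some $\eps$, counterexamples with $\delta=1/n$ would form
an array that satisfies (b) but not (c). The law $G$ has unbounded support,
because $H_0$ has a pole. As $|T_n|\le\sqrt{m_n}$, the row lengths would tend to
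infinity. This contradicts Theorem \ref{th1}.
\end{proof}

\end{document}
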